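\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KT}{\mathcal{K}_T}
\newcommand{\TT}{\mathbb{T}_{C_\varrho}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}

\title[Tangent Cone of Monotone Plans at an Optimal Map]{The tangent space of monotone transport plans in $\R^d\times\R^d$ at an optimal map, with sharp H\"older exponents.}
\author{Claude}
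\date{Autonomous unpublished manuscript}
\keywords{Tangent cone, monotone transport plans, optimal maps, H\"older regularity.}

\begin{document}

\begin{abstract}
We describe, in every dimension, the tangent cone of the monotone plans with prescribed first projection $\varrho$ at the gradient of a convex function of class $C^{1,1/2}$. If $\varrho$ has a bounded density with compact support, $C^{1,1/3}$ is enough. Both exponents are sharp in dimension at least two.
\end{abstract}

\maketitle

\section{Introduction.}

A velocity at a singular measure $\varrho\in\SP_2(\R^d)$ must be allowed to split mass. The geometric tangent cone of \cite{AGS,Gigli} therefore consists of plans $\mu(dx,dv)$. It is the closure of those for which $(\pi^1,\pi^1+\tau\pi^2)\#\mu$ is optimal for some $\tau>0$. Lott \cite{Lott} computed it for measures on smooth submanifolds. Aussedat \cite{Aus} proved, for every $\varrho$, that its centred elements are the centred plans carried by the normal spaces to certain graphs of differences of convex functions.

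The scheme of \cite{CSW} for the Euler equations uses instead the convex cone $C_\varrho$ of plans with monotone support and first marginal $\varrho$. Its tangent cone at a monotone map $T\in L^2(\varrho;\R^d)$ is
\begin{equation}\label{tan}
\TT(T):=\overline{\big\{\mu:\ (\pi^1,T\circ\pi^1+\tau\pi^2)\#\mu\in C_\varrho\text{ for some }\tau>0\big\}}^{\,W_\varrho}.
\end{equation}
Sedjro and Westdickenberg \cite{SW} determined it for $d=1$ and $T=\id$: a plan is tangent exactly when it splits mass only at the atoms of $\varrho$. Other base points are understood for nondecreasing maps in $L^2(0,1)$, where a velocity is tangent at $T$ exactly when it is nondecreasing on the intervals on which $T$ is constant \cite{NS,BGSW}. For $d\ge2$, Cavalletti and Westdickenberg \cite{CW} represented the polar cone of the monotone maps by stress tensors, but we know of no counterpart of the last description.

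In this work we let both $d$ and $T$ vary. The cone $C_\varrho$ is defined by one inequality for each pair of points. At an optimal map $T=\nabla\phi$ with $\phi\in C^1$, the inequality for $x,x'$ is an equality exactly when $T(x)=T(x')$. One expects only these pairs to matter, so that a vector field should be tangent if and only if it is monotone on the level sets of $T$. We show that this depends on the H\"older exponent $\alpha$ of $T$. It is true for every $\varrho$ if $\alpha\ge1/2$, and for every compactly supported density in $L^q$ if
\[
\alpha\ge\alpha_q:=\frac{q+1}{3q+1}\qquad(\alpha_1=1/2,\quad\alpha_\infty=1/3).
\]
For $d\ge2$ it is false below each of these exponents. It is also false for some polynomial monotone maps that are not gradients.

In the same range of exponents we describe the whole cone \eqref{tan}, including the plans that split mass. The case $T=\id$ extends the theorem of \cite{SW} to all dimensions. A second result replaces regularity by nondegeneracy, and applies to every optimal map between absolutely continuous measures.

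Section \ref{notation} fixes the notation. Section \ref{prel} contains three lemmas and the statements of the theorems. The main estimate is in Section \ref{cut}, nondegenerate maps are treated in Section \ref{nondeg}, and the counterexamples are in Section \ref{sharp}. Section \ref{char} completes the proofs.

\section{Notation and Definitions.}\label{notation}

\begin{itemize}
\item $\SP_2(\R^d)$ denotes the Borel probabilities with finite second moment, and $W_2$ the Wasserstein distance. We fix $\varrho\in\SP_2(\R^d)$ and write $L^2(\varrho)$ for $L^2(\varrho;\R^d)$.
\item A \emph{plan} is a measure $\mu=\mu_x(dv)\varrho(dx)\in\SP_2(\R^{2d})$. As in \cite{Gigli},
\[
W_\varrho(\mu,\mu')^2:=\int W_2(\mu_x,\mu'_x)^2\,d\varrho(x).
\]
A map $v\in L^2(\varrho)$ is identified with the plan $(\id,v)\#\varrho$.
\item A subset of $\R^d\times\R^d$ is \emph{monotone} if $\la y-y',x-x'\ra\ge0$ for any two of its points $(x,y)$, $(x',y')$.
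\item The \emph{faces} of a map $T$ are its nonempty level sets.
\end{itemize}

We use the following facts from \cite[Chapter II]{Brezis}.
\begin{itemize}
\item[(M1)] Every monotone set lies in the graph of a maximal monotone operator $A$, which has closed graph and convex values. If the set lies in $\R^d\times\bar B_R$, one can arrange that $\emptyset\ne A(x)\subset\bar B_R$ for all $x$.
\item[(M2)] The Yosida approximation $A_\eps$ is defined by $p=A_\eps(x)\Leftrightarrow p\in A(x-\eps p)$. It is a monotone $\eps^{-1}$-Lipschitz map on $\R^d$. If $A(x)\neq\emptyset$ and $A^0(x)$ is its element of least norm, then $|A_\eps(x)|\le|A^0(x)|$ and $A_\eps(x)\to A^0(x)$ as $\eps\to0$.
\end{itemize}
By (M2) applied to $A-a$, the projection of a fixed point $a$ onto $A(x)$ is a Borel function of $x$. Letting $a$ run through $\mathbf Q^d$ gives countably many Borel selections whose values are dense in each $A(x)$.

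\begin{definition}[Lifting]
Equip $\Omega=\R^d\times(0,1)$ with the probability $\varrho\otimes ds$. Let $X$ be the first coordinate and $\HH=L^2(\Omega;\R^d)$. For $V\in\HH$ let $[V]$ be the law of $(X,V)$. For a monotone $T\in L^2(\varrho)$ we set
\[
K:=\{S\in\HH:[S]\in C_\varrho\},\qquad
\KT:=\overline{\{S-\lambda T(X):S\in K,\ \lambda>0\}}.
\]
\end{definition}

Every plan is of the form $[V]$, and $W_\varrho([V],[V'])\le\|V-V'\|$. Hence
\begin{equation}\label{lift}
V\in\KT\quad\Longrightarrow\quad[V]\in\TT(T).
\end{equation}
We have $S\in K$ exactly when $(X,S)$ maps a set of full measure into a monotone set. So $K$ and $\KT$ are convex cones. Let $\KT^*$ be the set of $Z\in\HH$ with $\E\la Z,V\ra\ge0$ for all $V\in\KT$. By separation, a $V$ that satisfies this inequality for all $Z\in\KT^*$ belongs to $\KT$. For $Z\in\KT^*$, the map $f(x)=\int_0^1Z(x,s)\,ds$ satisfies
\begin{equation}\label{dual}
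\int\la f,T\ra\,d\varrho=0,\qquad \int\la f,g\ra\,d\varrho\ge0\quad\text{for all monotone }g\in L^2(\varrho).
\end{equation}

\begin{definition}[Splitting directions]
By Brenier's theorem \cite{Brenier}, there is a convex function $u$ on the open unit ball whose gradient pushes the uniform probability forward to $\varrho$. We set
\[
\psi(x):=\sup_{|y|<1}\big(\la x,y\ra-u(y)\big),\qquad
N(x):=\operatorname{span}\big(\partial\psi(x)-\partial\psi(x)\big).
\]
\end{definition}

The function $\psi$ is convex and $1$-Lipschitz, and $x=\nabla u(y)$ implies $y\in\partial\psi(x)$. Thus $N(x)=\R^d$ at the atoms of $\varrho$. Also $N(x)=\{0\}$ outside a Lebesgue null set, which is countable if $d=1$.

Summing dense Borel selections of $\partial\psi$ with weights $2^{-j}$ gives a Borel map $m$ with $m(x)$ in the relative interior of $\partial\psi(x)$. Then
\begin{equation}\label{ri}
\xi\in N(x)\quad\Longleftrightarrow\quad m(x)+\xi/k\in\partial\psi(x)\ \text{ for all large }k\in\mathbf N.
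\end{equation}
In particular the graph of $N$ is a Borel set.

\section{Preliminary.}\label{prel}

We begin with two approximation lemmas.

\begin{lemma}\label{trunc}
Let $V\in\HH$, and let $\Omega'\subset\Omega$ be a measurable set whose image under $(X,V)$ is monotone. Then there are bounded $S_R\in K$ with $1_{\Omega'}S_R\to1_{\Omega'}V$ in $\HH$ as $R\to\infty$. Each $S_R$ takes its values in $A(X)$, for some bounded and everywhere defined maximal monotone $A$.
\end{lemma}

\begin{proof}
Apply (M1) to the image of $\Omega'\cap\{|V|\le R\}$. Put $S_R=V$ on this set and $S_R=A^0(X)$ elsewhere. On $\Omega'$ we have $|S_R-V|\le2|V|1_{\{|V|>R\}}$.
\end{proof}

\begin{lemma}\label{dense}
There is a sequence $(g_j)$ of Lipschitz monotone maps on $\R^d$ with the following property. If $\theta\in\SP_2(\R^d)$ and $v\in L^2(\theta)$ is monotone on a set of full $\theta$-measure, then $\inf_j\|v-g_j\|_{L^2(\theta)}=0$.
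\end{lemma}

\begin{proof}
For each $n$, the monotone $n$-Lipschitz maps with $|g(0)|\le n$ have a countable subset that is dense for locally uniform convergence. Let $(g_j)$ enumerate the union of these subsets. By dominated convergence, it suffices to approximate $v$ by arbitrary Lipschitz monotone maps.

Truncating as in Lemma \ref{trunc}, we may assume that $v(x)\in A(x)$, with $A$ bounded and maximal monotone. Let $a\in C_c^\infty(\R^d;\R^d)$, $\Phi=\id+\eps a$ and $p=A_\eps\circ\Phi$. Since $A_\eps(x+\eps v(x))=v(x)$, (M2) gives $|p-v|\le|a-v|$. The map $p$ is bounded uniformly in $\eps$, so Taylor's formula gives
\begin{multline*}
\la D\Phi(x)^{\top}p(x)-D\Phi(x')^{\top}p(x'),x-x'\ra\\
\ge\la p(x)-p(x'),\Phi(x)-\Phi(x')\ra-C\eps|x-x'|^2\ge-C\eps|x-x'|^2,
\end{multline*}
with $C$ independent of $\eps$. Thus $g=D\Phi^{\top}p+C\eps\,\id$ is Lipschitz and monotone, and $\|g-v\|_{L^2(\theta)}\le\|a-v\|_{L^2(\theta)}+O(\eps)$. Choose $a$ close to $v$, and then $\eps$ small.
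\end{proof}

The next lemma shows that monotone plans split mass only along $N$. Its proof uses a volume expansion of the kind found in \cite{McCann}, obtained through finite approximations in the spirit of \cite{CD}.

\begin{lemma}\label{split}
If $A$ is maximal monotone, then $A(x)-A(x)\subset N(x)$ for $\varrho$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Suppose not. By Lusin's theorem, there are a compact set $E$ with $\varrho(E)>0$ and continuous selections $w_0,w_1$ of $A$ on $E$ such that $w_1(x)-w_0(x)\notin N(x)$ for all $x\in E$. Choose a compact set $D$ of positive Lebesgue measure on which $u$ is differentiable and $\nabla u\in E$. For $t>0$ and $y\in D$ put
\[
\Psi_i(y)=y+t\,w_i(\nabla u(y)),\qquad i=0,1.
\]

We claim that $|\Psi_i(D)|\ge|D|$. Let $\ell_1,\ell_2,\dots$ be the affine functions tangent to $u$ at a dense sequence of points of $D$, and let $u_n=\max_{j\le n}\ell_j$. Discard the countably many hyperplanes on which two different $\ell_j$ agree. At any remaining $y\in D$ we have $u_n(y)\to u(y)$. Every cluster point of $\nabla u_n(y)\in E$ is then a subgradient of $u$ at $y$, so $\nabla u_n(y)\to\nabla u(y)$. Moreover, $\nabla u_n(y)\ne\nabla u_n(y')$ implies $\la y-y',\nabla u_n(y)-\nabla u_n(y')\ra>0$. As $w_i$ is monotone, the piecewise translation $y\mapsto y+t\,w_i(\nabla u_n(y))$ is therefore injective, and so preserves volume. It converges to $\Psi_i$ almost everywhere on $D$. By Fatou's lemma, every open set containing $\Psi_i(D)$ has measure at least $|D|$. This proves the claim.

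For small $t$, both images lie in a neighbourhood of $D$ of measure less than $2|D|$. Hence $\Psi_0(y)=\Psi_1(y')$ for some $y,y'\in D$. With $x=\nabla u(y)$ and $x'=\nabla u(y')$ we get
\[
0\le\la y-y',x-x'\ra=-t\la w_0(x)-w_1(x'),x-x'\ra\le0 .
\]
Equality forces $x\in\partial u(y')$, that is, $x=x'$. Then $t(w_1(x)-w_0(x))=y-y'\in N(x)$, a contradiction.
\end{proof}

We now state the results. Consider the following conditions on a plan $\mu$, each required for all $x,x'$ in some set of full $\varrho$-measure:
\begin{itemize}
\item[(C1)] if $T(x)=T(x')$, $v\in\spt\mu_x$ and $v'\in\spt\mu_{x'}$, then $\la v-v',x-x'\ra\ge0$;
\item[(C2)] $\spt\mu_x$ lies in a translate of $N(x)$.
\end{itemize}
We call $\mu$ \emph{piecewise monotone} if there is a finite Borel partition $\{Y_i\}$ of $\R^d$ such that the restriction of $\mu$ to each $T^{-1}(Y_i)\times\R^d$ has monotone support. We denote by $\Theta$ the union of the $\varrho$-null faces of $T$ that have more than one point.

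\begin{theorem}\label{main}
Let $d\ge1$ and $T=\nabla\phi$, where $\phi\in C^1(\R^d)$ is convex and
\begin{equation}\label{holder}
|T(x)-T(x')|\le C|x-x'|^\alpha\qquad\text{whenever }|x-x'|\le1 .
\end{equation}
Assume one of the following:
\begin{itemize}
\item[(a)] $\varrho\in\SP_2(\R^d)$ is arbitrary and $\alpha\ge1/2$;
\item[(b)] $\varrho$ has a compactly supported density in $L^q$, $1<q\le\infty$, and $\alpha\ge\alpha_q$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(i)] $\TT(T)$ is the $W_\varrho$-closure of the piecewise monotone plans.
\item[(ii)] Every $\mu\in\TT(T)$ satisfies \textup{(C1)} and \textup{(C2)}. The converse holds for every plan such that $\mu_x$ is a Dirac mass for $\varrho$-a.e.\ $x\in\Theta$. In particular, a map is tangent if and only if it satisfies \textup{(C1)}. The two conditions characterize the whole cone if $\phi$ is strictly convex, if $\varrho$ is absolutely continuous, or if $d=1$.
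\end{itemize}
The exponents are sharp. If $d\ge2$, $1\le q\le\infty$ and $0<\alpha<\alpha_q$, then \textup{(i)} and \textup{(ii)} both fail for some compactly supported density in $L^q$ and some convex $\phi$ satisfying \eqref{holder}. For $q=\infty$ one can take $\varrho$ uniform on a cube.
\end{theorem}

For $d=1$ and $T=\id$, condition (C1) is void and (C2) says that mass splits only at atoms. This is the theorem of \cite{SW}. Plans that split mass over $\Theta$ are covered by (i); we do not know whether (C1) and (C2) are sufficient for them.

A maximal monotone $A$ is \emph{nondegenerate} at $x_0$ if it has nonempty values near $x_0$ and there is an affine map $\ell$, with $\la D\ell\,\xi,\xi\ra>0$ for $\xi\ne0$, such that
\[
\sup\{|y-\ell(x)|:\ |x-x_0|\le r,\ y\in A(x)\}=o(r).
\]

\begin{theorem}\label{second}
Let $\varrho\in\SP_2(\R^d)$, and let $T\in L^2(\varrho)$ be a selection of a maximal monotone $A$ that is nondegenerate $\varrho$-almost everywhere. Then $\mu\in\TT(T)$ if and only if $\mu$ satisfies \textup{(C2)}. In particular, $\TT(T)=L^2(\varrho)$ whenever $T$ is the optimal map between two absolutely continuous measures in $\SP_2(\R^d)$.
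\end{theorem}

\section{The tangent cone can be cut along the faces.}\label{cut}

In this section $\varrho$ and $T$ satisfy (a) or (b) of Theorem \ref{main}. We show that a bounded element of $K$, multiplied by a nonnegative function of $T$, is still tangent. We mollify $T$ and balance the error against the size of the derivative, as Constantin, E and Titi \cite{CET} do for the energy of Euler flows. Inequality \eqref{coco} is a variant of the one of Baillon and Haddad \cite{BH}. To reach $\alpha=1/2$ for singular $\varrho$, we also shift the mollifier in a direction chosen from the dual variable.

\begin{lemma}\label{moll}
For every $f\in L^2(\varrho)$ there are smooth maps $P_n,G_n\in L^2(\varrho)$ and numbers $\lambda_n$ such that $P_n\to T$ uniformly and
\begin{gather}
|P_n(x)-P_n(x')|^2\le\la G_n(x)-G_n(x'),x-x'\ra\quad\text{for all }x,x',\label{coco}\\
\limsup_{n\to\infty}\int\la f,G_n-\lambda_nT\ra\,d\varrho\le0 .\label{small}
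\end{gather}
\end{lemma}

\begin{proof}
Condition \eqref{holder} persists when $\alpha$ is lowered, so we take $\alpha=1/2$ in case (a) and $\alpha=\alpha_q$ in case (b). By integration along segments and Jensen's inequality, \eqref{coco} holds for a pair $P,G$ as soon as
\begin{equation}\label{inf}
|DP\,\xi|^2\le\la DG\,\xi,\xi\ra\quad\text{everywhere, for all }\xi\in\R^d.
\end{equation}
Let $T^\eps(x)=\int T(x-\eps z)\eta(z)\,dz$, where $\eps\le1$ and $\eta$ is a smooth probability density supported in the unit ball. Then $|T^\eps-T|\le C\eps^\alpha$. The matrix $DT^\eps$ is symmetric, and $0\le DT^\eps\le\lambda I$ with $\lambda:=C_0\eps^{\alpha-1}$. Therefore
\begin{equation}\label{sym}
|DT^\eps\xi|^2\le\lambda\la DT^\eps\xi,\xi\ra .
\end{equation}

\emph{Case} (b). Take $P=T^\eps$ and $G=\lambda T^\eps$, so that \eqref{inf} is \eqref{sym}. Let $Q$ be a cube containing $\spt\varrho$. The gradient of a convex function has locally bounded variation, so $\int_Q|T^\eps-T|\,dx\le C\eps$. If $q'$ is the exponent conjugate to $q$, then
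\[
\int|T^\eps-T|^2d\varrho\le C\Big(\int_Q|T^\eps-T|^{2q'}dx\Big)^{1/q'}\le C\eps^{2\alpha+(1-\alpha)/q'}=C\eps^{2-2\alpha},
\]
where the last equality is equivalent to $\alpha=\alpha_q$. Thus $G-\lambda T$ is bounded in $L^2(\varrho)$. Its norm in $L^1(Q,dx)$ is $O(\eps^\alpha)$, so it tends to $0$ in $\varrho$-measure. Hence it tends to $0$ weakly in $L^2(\varrho)$, and \eqref{small} holds along $\eps=1/n$.

\emph{Case} (a). Fix $n$, and choose $a\in C_c^\infty(\R^d;\R^d)$ with $|a|\le1$ and $\int\big|f-|f|a\big|\,d\varrho\le1/n$. For $\eps\le1/(2n)$ put
\[
\Phi=\id-n\eps a,\qquad P=T^\eps\circ\Phi,\qquad G=\lambda\big(D\Phi^{\top}P+C_1\eps\,\id\big).
\]
Then
\[
\lambda^{-1}DG=D\Phi^{\top}(DT^\eps\circ\Phi)D\Phi-n\eps\sum_{k=1}^d\la P,e_k\ra D^2a_k+C_1\eps I .
\]
On $\spt a$, the map $P$ is bounded uniformly in $\eps$. We can therefore fix $C_1$, independent of $\eps$, so that the last two terms have a positive semidefinite sum. Now \eqref{inf} follows from \eqref{sym}, applied to $D\Phi\,\xi$. Furthermore, for fixed $n$,
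\begin{equation}\label{GP}
\|G-\lambda P\|_{L^2(\varrho)}=O(\lambda\eps)=O(\eps^{1/2}).
\end{equation}

The vector $P(x)-T(x)$ is an average over $|z|\le1$ of
\[
\Delta=T\big(x-\eps(na(x)+z)\big)-T(x).
\]
By \eqref{holder}, $|\Delta|\le C(2n\eps)^{1/2}$. By monotonicity, $\la\Delta,na(x)+z\ra\le0$, and so $\la\Delta,a(x)\ra\le|\Delta|/n$. It follows that
\[
\la f,\Delta\ra\le\Big(\frac{|f|}{n}+\big|f-|f|a\big|\Big)\,C(2n\eps)^{1/2}.
\]
We integrate and multiply by $\lambda=C_0\eps^{-1/2}$:
\[
\lambda\int\la f,P-T\ra\,d\varrho\le\sqrt2\,CC_0\big(\|f\|_{L^1(\varrho)}+1\big)\,n^{-1/2}.
\]
It remains to choose $\eps=\eps_n$ so small that $n\eps_n\to0$ and that the norm in \eqref{GP} is at most $1/n$.
\end{proof}

\begin{proposition}\label{local}
If $S\in K$ is bounded and $h:\R^d\to[0,\infty)$ is bounded and Borel, then $h(T(X))S\in\KT$. Consequently, $V\in\KT$ whenever $[V]$ is piecewise monotone.
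\end{proposition}

\begin{proof}
Approximating $h$ in $L^2(T\#\varrho)$, we may assume that it is Lipschitz. Put $L=\operatorname{Lip}(h)\|S\|_\infty$. Let $Z\in\KT^*$, let $f$ be as in \eqref{dual}, and apply Lemma \ref{moll} to $f$. Let $(x,s)$ and $(x',s')$ be values of $(X,S)$ outside a fixed null set. Since $h\ge0$ and $\la s-s',x-x'\ra\ge0$, for every $\kappa>0$ we have
\begin{align*}
\la h(P_n(x))s-h(P_n(x'))s',x-x'\ra&\ge-L|P_n(x)-P_n(x')|\,|x-x'|\\
&\ge-\kappa|x-x'|^2-\frac{L^2}{4\kappa}|P_n(x)-P_n(x')|^2.
\end{align*}
In view of \eqref{coco},
\[
h(P_n(X))S+\kappa X+\frac{L^2}{4\kappa}G_n(X)\in K .
\]
Pairing with $Z$ and using $\int\la f,T\ra\,d\varrho=0$, we obtain
\[
\E\la Z,h(P_n(X))S\ra+\kappa\,\E\la Z,X\ra+\frac{L^2}{4\kappa}\int\la f,G_n-\lambda_nT\ra\,d\varrho\ge0 .
\]
Let $n\to\infty$, using \eqref{small}, and then let $\kappa\to0$. This gives $\E\la Z,h(T(X))S\ra\ge0$. Since $Z$ was arbitrary, the first assertion follows.

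For the second, apply Lemma \ref{trunc} to each set $\{T(X)\in Y_i\}$, with a null set removed. Use the first assertion with $h=1_{Y_i}$, sum over $i$, and let $R\to\infty$.
\end{proof}

\section{Every vector field is tangent at a nondegenerate map.}\label{nondeg}

\begin{proposition}\label{allmaps}
Under the assumptions of Theorem \ref{second}, $v(X)\in\KT$ for every $v\in L^2(\varrho)$.
\end{proposition}

\begin{proof}
It suffices to show that every $f\in L^2(\varrho)$ satisfying \eqref{dual} vanishes.

\emph{Step 1.} We introduce a stress tensor by the argument of \cite{CW}. For a $C^1$ map $g$ with bounded derivative, let $e(g)$ be the symmetric part of $Dg$. By \eqref{dual}, the functional $e(g)\mapsto\int\la f,g\ra\,d\varrho$ is well defined, and it is nonnegative when $e(g)\ge0$. Its domain contains the constant field $I$. By the M.~Riesz extension theorem, it extends to a positive functional on all bounded continuous fields of symmetric matrices. On compactly supported fields, the extension is given by a Radon measure $\sigma$ with positive semidefinite values. Thus
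\begin{equation}\label{stress}
\int Dg:d\sigma=\int\la f,g\ra\,d\varrho\qquad\text{for }g\in C_c^1(\R^d;\R^d).
\end{equation}
By positivity, $0\le\int\chi\,Dg:d\sigma\le\int\la f,g\ra\,d\varrho$ for every monotone $g\in C^1$ with bounded derivative and every $\chi\in C_c(\R^d;[0,1])$.

Let $g_n$ be a mollification of $A_{1/n}$ with $|g_n-A_{1/n}|\le1/n$. At $\varrho$-a.e.\ point, $A(x)=\{T(x)\}$. So $g_n\to T$ in $L^2(\varrho)$ by (M2), and \eqref{dual} gives
\begin{equation}\label{null}
\int\chi\,Dg_n:d\sigma\to0 .
\end{equation}

\emph{Step 2.} Suppose that $f\ne0$. Choose a Lebesgue point $x_0$ of $f$ with respect to $\varrho$ at which $A$ is nondegenerate, $f(x_0)\ne0$, and $\liminf_{r\to0}r^{-d}\varrho(B_r)>0$, where $B_r=B(x_0,r)$. This is possible because the last condition holds $\varrho$-almost everywhere. Put
\[
s(r)=\operatorname{tr}\sigma(B_r),\qquad M(r)=\int_{B_r}|f|\,d\varrho,\qquad\omega(r)=s(r)+rM(r).
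\]
For small $r$, the maps $A_\eps$ are bounded on $B_{2r}$ uniformly in $\eps$, by (M2). Since $A_\eps(x)\in A(x-\eps A_\eps(x))$, nondegeneracy gives
\[
\limsup_{n\to\infty}\,\sup_{B_{2r}}|g_n-\ell|=o(r).
\]
Let $\chi\in C_c^1(B_{2r};[0,1])$ be equal to $1$ on $B_r$, with $|\nabla\chi|\le2/r$. Insert $\chi(\ell-g_n)$ in \eqref{stress} and use \eqref{null}. For some $c>0$ this gives
\[
c\,s(r)\le\int\chi\,D\ell:d\sigma\le o(r)\big(M(2r)+2s(2r)/r\big).
\]
Thus $s(r)=o(\omega(2r))$ as $r\to0$.

\emph{Step 3.} Since $\liminf_{r\to0}r^{-d-1}\omega(r)>0$, there is a sequence of radii $r\to0$ with $\omega(4r)\le4^{d+2}\omega(r)$. Along it, $s(r)\le s(2r)=o(\omega(r))$, and hence $\omega(r)\sim rM(r)$. Consequently $s(2r)=o(rM(r))$ and $M(2r)=O(M(r))$. Because $M(r)\sim|f(x_0)|\varrho(B_r)$, this means that
\[
s(2r)=o\big(r\varrho(B_r)\big),\qquad\varrho(B_{2r})=O\big(\varrho(B_r)\big).
\]
Finally, insert $\chi f(x_0)$ in \eqref{stress} and divide by $|f(x_0)|$. We get
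\[
|f(x_0)|\,\varrho(B_r)\le\frac{2s(2r)}r+\int_{B_{2r}}|f-f(x_0)|\,d\varrho=o\big(\varrho(B_r)\big),
\]
which is a contradiction.
\end{proof}

\section{The exponents are sharp.}\label{sharp}

\begin{lemma}\label{obst}
Let $\varrho$ be absolutely continuous, let $T\in L^2(\varrho)$ be monotone, and let $f\in L^2(\varrho)$. Suppose that $\int\la f,T\ra\,d\varrho=0$, and that $\int\la f,g\ra\,d\varrho\ge0$ for all smooth bounded monotone $g$. Then $\int\la f(x),v\ra\,d\mu(x,v)\ge0$ for all $\mu\in\TT(T)$.
\end{lemma}

\begin{proof}
By mollification, the assumed inequality extends to all bounded Borel monotone maps on $\R^d$. Since $N=\{0\}$ almost everywhere, Lemmas \ref{trunc} and \ref{split} show that these maps are dense in $C_\varrho$. The functional $\mu\mapsto\int\la f(x),v\ra\,d\mu$ is $W_\varrho$-continuous, so it is nonnegative on $C_\varrho$. It vanishes at $T$, and the conclusion follows from \eqref{tan}.
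\end{proof}

In the next example, $T$ increases only across a Cantor set of parallel hyperplanes. We build curves that cross all of these tangentially, and every tangent velocity has to satisfy an extra inequality along them. The construction is modelled on the classical examples of smooth functions with a Cantor set of critical values; see \cite{BN}.

\begin{proposition}\label{example}
Let $d\ge2$, $1\le q\le\infty$ and $0<\alpha<\alpha_q$. There are a measure $\varrho$ with compactly supported density in $L^q$, uniform on a cube if $q=\infty$, and a bounded gradient $T$ of a convex function satisfying \eqref{holder}, such that the map $v=-\la T,e_2\ra e_1$ does not belong to $\TT(T)$.
\end{proposition}

\begin{proof}
Let $d=2$ first. Put $p=2q/(q+1)\in[1,2]$, so that $\alpha_q=1/(p+1)$. Let $E\subset[0,1]$ be the Cantor set made of two copies of itself with ratio $2^{-1/\alpha}$. Let $c$ be its Cantor function, extended by $0$ and $1$ outside $[0,1]$. It is nondecreasing and $\alpha$-H\"older. We take $T(x)=(0,c(x_2))$, so that $v(x)=(-c(x_2),0)$.

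Put $w(t)=\dist(t,E)^{p/(p+1)}$. Almost everywhere, $1/w$ and $|w'|^p$ are constant multiples of $\dist(t,E)^{-p/(p+1)}$. This function is locally integrable, because its integrals over the gaps of $E$ add up to at most
\[
C\sum_{j\ge0}2^j\,2^{-j/(\alpha(p+1))}<\infty .
\]
Thus $k(t)=\int_0^t ds/w(s)$ is locally absolutely continuous. Also $w\in W^{1,p}_{\rm loc}(\R)$, as one sees by replacing $\dist$ with $\dist+\delta$ and letting $\delta\to0$.

Choose nonnegative $\zeta,\beta\in C_c^\infty(\R)$ with $\int\zeta=1$ and $\beta=1$ on $[0,1]$, and define
\[
F(x)=-\zeta\big(x_1-k(x_2)\big)\,\big(\beta'(x_2),\,(\beta w)'(x_2)\big).
\]
This field belongs to $L^p$ and is supported in a square $Q$. We use the measure preserving substitution $x=(r+k(t),t)$ and integrate by parts in $t$. With $\xi(t)=(1,w(t))$, every smooth monotone $g$ satisfies
\[
\int\la F,g\ra\,dx=\iint\frac{\zeta(r)\beta(t)}{w(t)}\big\la Dg(r+k(t),t)\,\xi(t),\xi(t)\big\ra\,dt\,dr\ge0 .
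\]
The probability $dc$ is carried by $E$, where $w=0$ and $\beta=1$. Hence
\[
\int\la F,T\ra\,dx=\int\beta w\,dc=0,\qquad\int\la F,v\ra\,dx=-\int\beta\,dc=-1 .
\]

Let $\varrho$ have density proportional to $(1+|F|)^{2-p}1_Q$. This density is constant on $Q$ if $q=\infty$. Otherwise it lies in $L^q$, since $(2-p)q=p$. Define $f$ by $f\varrho=F\,dx$. Then $\int|f|^2d\varrho\le C\int|F|^p\,dx<\infty$, and Lemma \ref{obst} shows that $v\notin\TT(T)$.

For $d>2$, complete $T$ and $F$ with zero components, and multiply $F$ by a compactly supported smooth probability density in $x_3,\dots,x_d$.
\end{proof}

\begin{remark}
Smoothness cannot replace the assumption that $T$ is a gradient. For $T(x)=(x_1^3/3,\,x_2-x_1^2)$ we have $\la DT(x)\xi,\xi\ra=(x_1\xi_1-\xi_2)^2$. Integration along segments shows that $T$ is strictly monotone, so (C1) is void. Let $\varrho$ be uniform on $(0,1)^2$, and let $\chi\ge0$ be a nonzero test function on this square. Put $\xi=(1,x_1)$ and $f=-\operatorname{div}(\chi\,\xi\otimes\xi)$. Then $\int\la f,g\ra\,d\varrho=\int\chi\la Dg\,\xi,\xi\ra\,dx$ for smooth $g$, and Lemma \ref{obst} gives $-\id\notin\TT(T)$. The same example shows that strict monotonicity cannot replace nondegeneracy in Theorem \ref{second}.
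\end{remark}

\section{Characterization of the Tangent space.}\label{char}

We first prove the necessity of (C1) and (C2). Then, following the plan of \cite{SW}, we treat maps and mass splitting separately and add the pieces.

\begin{proposition}\label{nec}
For any monotone $T\in L^2(\varrho)$, every $\mu\in\TT(T)$ satisfies \textup{(C1)} and \textup{(C2)}.
\end{proposition}

\begin{proof}
Suppose first that $\gamma=(\pi^1,T\circ\pi^1+\tau\pi^2)\#\mu\in C_\varrho$, and let $A$ be a maximal monotone extension of $\spt\gamma$. Then $T(x)+\tau\spt\mu_x\subset A(x)$ for $\varrho$-a.e.\ $x$. This gives (C1), and Lemma \ref{split} gives (C2).

In general, $\mu$ is a $W_\varrho$-limit of such plans $\mu^n$. Along a subsequence, $W_2(\mu^n_x,\mu_x)\to0$ for $\varrho$-a.e.\ $x$. For these $x$, every point of $\spt\mu_x$ is a limit of points of $\spt\mu^n_x$. So both conditions pass to the limit.
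\end{proof}

\begin{lemma}\label{maps}
Assume \textup{(a)} or \textup{(b)} of Theorem \ref{main}. If $v\in L^2(\varrho)$ satisfies \textup{(C1)}, then $v(X)\in\KT$.
\end{lemma}

\begin{proof}
Let $\nu=T\#\varrho$, and disintegrate $\varrho=\int\varrho_y\,d\nu(y)$ along the faces. For $\nu$-a.e.\ $y$ we have $\varrho_y\in\SP_2(\R^d)$ and $v\in L^2(\varrho_y)$, and $v$ is monotone on a set of full $\varrho_y$-measure. By Lemma \ref{dense}, the $\nu$-integrable functions
\[
\delta_n(y)=\min_{j\le n}\int|v-g_j|^2\,d\varrho_y
\]
decrease to $0$ almost everywhere. Fix $n$, and let $Y_j$ be the Borel set on which $j$ is the first minimizing index. The map $v_n=\sum_{j\le n}(1_{Y_j}\circ T)\,g_j$ is piecewise monotone, and $\|v-v_n\|^2_{L^2(\varrho)}=\int\delta_n\,d\nu\to0$. We conclude by Proposition \ref{local}.
\end{proof}

\begin{lemma}\label{fibres}
If $[V]$ satisfies \textup{(C2)}, there are bounded $S_k\in K$ and maps $b_k\in L^2(\varrho)$ such that $S_k+b_k(X)\to V$ in $\HH$.
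\end{lemma}

\begin{proof}
Let $b(x)=\int_0^1V(x,s)\,ds$ and $V_0=V-b(X)$. By (C2), $V_0\in N(X)$ almost surely. By \eqref{ri}, the sets $\Omega_k=\{m(X)+V_0/k\in\partial\psi(X)\}$ increase to a set of full measure. Put
\[
S_k=k\,m(X)+1_{\Omega_k}V_0,\qquad b_k=b-km .
\]
Then $S_k\in k\,\partial\psi(X)$, so $S_k$ is a bounded element of $K$. Finally, $V-S_k-b_k(X)=1_{\Omega\setminus\Omega_k}V_0\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Necessity is part of Proposition \ref{nec}. Sufficiency follows from Lemma \ref{fibres}, Proposition \ref{allmaps} and \eqref{lift}.

Let $T=\nabla\phi$ be the optimal map between two absolutely continuous measures. By Alexandrov's theorem and \cite[Theorem 4.4]{McCann}, $\varrho$-a.e.\ point is interior to the domain of $\phi$ and is a point at which $\partial\phi$ is differentiable with $\det D^2\phi>0$. So $\partial\phi$ is nondegenerate $\varrho$-almost everywhere. Since $N=\{0\}$ almost everywhere, (C2) says that $\mu$ is a map.
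\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Piecewise monotone plans are tangent, by Proposition \ref{local} and \eqref{lift}. Conversely, suppose that $S=T(X)+\tau V\in K$. Choose Borel maps $r_n$ with finitely many values that converge to $\id$ in $L^2(T\#\varrho)$. The plans $[(S-r_n(T(X)))/\tau]$ are piecewise monotone and converge to $[V]$. Taking closures proves (i).

(ii) Necessity is Proposition \ref{nec}. For the converse, let $\Sigma$ be the union of the faces that are single points, and let $F_1,F_2,\dots$ be the remaining faces of positive measure. The complement of $\Sigma$ is a projection of $\{(x,x'):x\ne x',\ T(x)=T(x')\}$. It is therefore $\sigma$-compact, and so is its image under $T$. Hence $\Sigma$, $\Theta$ and the $F_j$ partition $\R^d$ into sets of the form $T^{-1}(Y)$ with $Y$ Borel.

Let $\mu=[V]$ satisfy (C1) and (C2), with $\mu_x$ a Dirac mass for a.e.\ $x\in\Theta$. In $\HH$ we have
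\[
V=1_\Theta(X)V+\sum_j1_{F_j}(X)V+1_\Sigma(X)V .
\]
The first term is a function of $X$ that satisfies (C1), so it lies in $\KT$ by Lemma \ref{maps}. Each $1_{F_j}(X)V$ is piecewise monotone by (C1), so it lies in $\KT$ by Proposition \ref{local}. By Lemma \ref{fibres}, the last term is the limit of
\[
1_\Sigma(X)S_k+(1_\Sigma b_k)(X).
\]
Proposition \ref{local} applies to the first summand. Lemma \ref{maps} applies to the second, because $1_\Sigma b_k$ vanishes on every face with more than one point. As $\KT$ is a closed convex cone, $V\in\KT$, and \eqref{lift} gives $\mu\in\TT(T)$.

If $\phi$ is strictly convex, then $\Theta$ is empty. If $d=1$, then $\Theta$ is a countable union of $\varrho$-null intervals. If $\varrho$ is absolutely continuous, then (C2) forces $\mu$ to be a map. In these three cases the assumption over $\Theta$ is automatic.

It remains to prove sharpness. The map $v$ of Proposition \ref{example} is a bounded function of $T$. It therefore satisfies (C1) and (C2), and it is a uniform limit of piecewise monotone maps. Since it is not tangent, both (i) and (ii) fail.
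\end{proof}

\end{document}
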